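# Exact Rosenthal Type Bounds Without the Variance: Extremal Laws and Best Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Schön and Ljung base their $L^p$ analysis of the particle filter on a Rosenthal type inequality in which the variances are replaced by moments of order $r\in[1,2]$. We ask for the exact form of this inequality when $r<2<p$. We find it for symmetric summands and all $p>2$, and for mean-zero summands when $3\le p\le4$, or when $r=1$ and $p\ge3$. The other cases with $p>4$ reduce to $r=2$. The extremal sums change at $p=2r$. On this critical line we obtain the sharp inequality for all $2<p\le4$, and show that Poisson laws cease to be extremal below $p=3$.

**Keywords:** Rosenthal inequality, best constants, Poisson distribution, particle filter

## 1 Introduction

This work determines how far a moment inequality from particle filtering can be sharpened. Hu, Schön and Ljung [5, Lemma 4.1] control every sampling step of the filter by the conditional form of

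$$E\Big|\sum_{i=1}^N\xi_i\Big|^p\le C\Big[\sum_{i=1}^NE|\xi_i|^p+\Big(\sum_{i=1}^NE|\xi_i|^r\Big)^{p/r}\Big],\tag{1}$$

where the $\xi_i$ are independent with mean zero and $1\le r\le2$. For $r=2$ this is Rosenthal's inequality [10], whose exact form has been studied for decades. Our question concerns the new parameter: for $r<2<p$, given the two sums on the right of (1), how large can the left side be, and which summands make it largest?

One might expect the answer to follow from the case $r=2$ by Hölder's inequality. This happens for $p\ge4$ and $r>1$. For $p<4$, however, that argument does not even give the right order for the second term.

We prove three main results.

- For $2<p<4$ we find the exact bound for symmetric summands. If $p\ge3$, it is also exact for mean-zero summands. The extremal sum is a symmetric Poisson variable, which for $p<2r$ may have to be supplemented by one rare, very large summand. See Theorem 4.1.
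- For $r=1$, the symmetric Poisson variable is extremal among all mean-zero sums for every $p\ge3$. See Theorem 4.2.
- For $2<p\le4$ and mean-zero summands we prove the sharp inequality
$$E\Big|\sum\xi_i\Big|^p\le\sum E|\xi_i|^p+\max\Big\{\frac{p-1}2,\ 2^{p-2}-1\Big\}\Big(\sum E|\xi_i|^{p/2}\Big)^2 .$$
Below $p=3$ its constant is approached by sums of just two variables. See Theorem 4.3.

Two limitations remain. For non-symmetric summands with $2<p<3$, we do not find the exact bound for every pair of moment sums. For non-symmetric summands with $4<p<5$ and $r>1$, our statement is conditional on the corresponding result for $r=2$.

Section 2 states the problem and reviews earlier work, and Section 3 constructs the extremal sums. The upper bounds are proved in Section 4. Section 5 concludes.

## 2 Problem Setting and Classical Bounds

Let $p>2$, $1\le r\le2$ and $A,B>0$. For real random variables $\xi_1,\dots,\xi_N$, denote

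$$S\triangleq\sum_i\xi_i,\qquad M_s\triangleq\sum_iE|\xi_i|^s,\qquad\gamma\triangleq p/r.$$

Summands that vanish almost surely are discarded. We use two conditions.

**H0.** The $\xi_i$ are independent with mean zero, $M_p\le A$ and $M_r\le B$.

**H1.** Each $\xi_i$ has a symmetric distribution.

Let $\mathcal E_{p,r}(A,B)$ be the supremum of $E|S|^p$ under H0, over all $N$. Let $\mathcal E^{\rm s}_{p,r}(A,B)$ be the supremum under H0 and H1. Define a jump size $c>0$ and an intensity $\lambda>0$ by

$$\lambda c^p=A,\qquad\lambda c^r=B.\tag{2}$$

Then $AB^{-\gamma}=\lambda^{1-\gamma}$. Under H0, Hölder's inequality gives

$$M_s\le\lambda c^s,\qquad r\le s\le p.\tag{3}$$

All upper bounds below extend to conditionally independent variables, by applying them to a regular conditional distribution.

**Example 2.1** *In the resampling step of a particle filter, $x^1,\dots,x^N$ are drawn independently from a weighted empirical measure $\tilde\pi$. The error for a function $\phi$ is $S/N$, where $\xi_i=\phi(x^i)-\int\phi\,d\tilde\pi$. If $\phi$ is the indicator of a set of small weight $q$ and $r>1$, then $\lambda\approx Nq$. Thus $\lambda$ counts the particles that effectively contribute to the estimate.*

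Let $Z$ be standard normal, and let $\Pi_\ell,\Pi'_\ell$ be independent Poisson variables with mean $\ell$. Denote

$$\tilde\Pi_\ell\triangleq\Pi_\ell-\ell,\qquad\Sigma_\ell\triangleq\Pi_{\ell/2}-\Pi'_{\ell/2},\qquad D(\ell)\triangleq E|\Sigma_\ell|^p-\ell .$$

For $r=2$, the results of Utev [11] and Pinelis [8, (10), (12) and Theorem 1.3] give

$$\mathcal E^{\rm s}_{p,2}(A,B)=c^pE|\Sigma_\lambda|^p,\qquad p\ge4,\tag{4a}$$

$$\mathcal E_{p,2}(A,B)=c^pE|\tilde\Pi_\lambda|^p,\qquad p=4\text{ or }p\ge5.\tag{4b}$$

For smaller $p$ and $r=2$, the exact bound is

$$A+B^{p/2}E|Z|^p.\tag{4c}$$

This was proved for symmetric summands and $2<p<4$ in [3, 6], and for mean-zero summands and $2<p\le3$ in [8]. Pinelis conjectured (4c) for $3<p<4$ and (4b) for $4<p<5$. The recent manuscript [7] treats the first range, and [12] announces the completion of the problem for $r=2$. Our proofs use neither manuscript.

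The closest work with a free second exponent is by de la Peña, Ibragimov and Sharakhmetov [2]. To our knowledge it covers nonnegative summands, and symmetric summands with $p\ge3$ and $r\le p-2$. We claim no novelty for symmetric summands in that range, which for $p<4$ stays away from the line $p=2r$.

## 3 Extremal Sums

There are two natural ways to use the moment budgets. One is to take many rare jumps of a common size, which produces a Poisson variable. The other is to take a single very rare and very large jump, which contributes to $M_p$ at almost no cost in $M_r$. Both are familiar from the case $r=2$.

**Proposition 3.1** *For every $\ell\ge\lambda$,*

$$\mathcal E_{p,r}(A,B)\ge\mathcal E^{\rm s}_{p,r}(A,B)\ge A+B^\gamma\ell^{-\gamma}D(\ell).\tag{5}$$

*For $\ell=\lambda$ the right side equals $c^pE|\Sigma_\lambda|^p$. If $r>1$, then also $\mathcal E_{p,r}(A,B)\ge c^pE|\tilde\Pi_\lambda|^p$.*

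**Proof.** Put $y=(B/\ell)^{1/r}$ and $A'=A-\ell y^p\ge0$, and fix $0<\delta<1$. Take $N$ independent variables equal to $\pm y$ with probability $\delta\ell/(2N)$ each, and zero otherwise. Add one independent variable equal to $\pm R$ with probability $A'/(2R^p)$ each, and zero otherwise. For large $N$ and $R$, conditions H0 and H1 hold.

Since $|u+v|^p+|u-v|^p\ge2|u|^p+2|v|^p$, the last variable increases the $p$th moment of the sum by at least $A'$. The sum of the others converges in distribution to $y\Sigma_{\delta\ell}$. Fatou's lemma and $\delta\to1$ give the lower bound $A'+y^pE|\Sigma_\ell|^p$, which is (5).

For the last assertion take $N$ centered Bernoulli variables with parameter $\delta\lambda/N$, multiplied by $c$. Then $M_s\to\delta\lambda c^s$ for every $s>1$, and the sum converges in distribution to $c\tilde\Pi_{\delta\lambda}$. Conclude as before. □

For a finite measure $\nu$ on $\mathbb R\setminus\{0\}$ with finite $p$th moment, let $T_\nu$ have characteristic function $\exp\int(e^{ity}-1-ity)\,\nu(dy)$. We need the following theorem of Utev [11], see also [8, Theorem A]. If H0 holds and $\nu=\sum_iP(\xi_i\in\cdot\,,\ \xi_i\ne0)$, then

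$$E|S|^p\le E|T_\nu|^p,\qquad p\ge3.\tag{6}$$

For this measure, $\int y\,d\nu=0$ and $\int|y|^sd\nu=M_s$.

## 4 Exact Bounds

From now on $1\le r<2$.

### 4.1 Auxiliary Lemmas

In this subsection $2<p<4$. Denote

$$\psi(t)\triangleq\cos t-1+t^2/2,\qquad\omega(x)\triangleq e^{-x}-1+x.$$

Let $\mu$ be the multiple of $t^{-p-1}dt$ on $(0,\infty)$ for which $\int\psi\,d\mu=1$. Scaling gives the classical representation $|x|^p=\int\psi(tx)\,\mu(dt)$, see [1]. Let $f_i$ be the characteristic function of $\xi_i$. Since variances add, under H0 we have

$$\Phi\triangleq E|S|^p-M_p=\int\Big[\operatorname{Re}\prod_if_i-1+\sum_i\operatorname{Re}(1-f_i)\Big]d\mu.\tag{7}$$

Put $a_\nu(t)=\int(1-\cos ty)\,\nu(dy)$. The characteristic function of $T_\nu$ has modulus $e^{-a_\nu}$, so in the same way

$$E|T_\nu|^p-\int|y|^pd\nu\le\int\omega(a_\nu)\,d\mu,\tag{8}$$

with equality for symmetric $\nu$. In particular,

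$$|y|^pD(\ell)=\int\omega\big(\ell(1-\cos ty)\big)\,\mu(dt).\tag{9}$$

The identities $(1-\cos t)^2=\frac12\psi(2t)-2\psi(t)$ and $|1-e^{it}+it|^2=2t\psi'(t)-2\psi(t)$, with an integration by parts for the second, give

$$\int(1-\cos t)^2d\mu=2^{p-1}-2,\qquad\int|1-e^{it}+it|^2d\mu=2p-2.\tag{10}$$

Now use $\omega(x)\le x^2/2$, dominated convergence and $1-\cos t<t^2/2$ in (9). We get

$$\lim_{\ell\to0}\ell^{-2}D(\ell)=2^{p-2}-1,\qquad D(\ell)<\ell^{p/2}E|Z|^p.\tag{11}$$

The first lemma describes how $D$ passes from the power $2$ to the power $p/2$.

**Lemma 4.1** *The function $Q(\ell)\triangleq\ell D'(\ell)-D(\ell)$ is positive, and $\ell^{-p/2}Q(\ell)$ has a finite positive limit as $\ell\to\infty$. The ratio $\ell Q'(\ell)/Q(\ell)$ decreases strictly from $2$ to $p/2$ on $(0,\infty)$.*

**Proof.** Let $U(v)=\mu\{t:1-\cos t>v\}$ for $0<v<2$. We first show that $\log U$ is concave in $\log v$. Write $v=2\sin^2y$ with $0<y<\pi/2$, and put

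$$P^\pm_s(y)=\sum_{j\ge0}\big[(\pi j+y)^{-s}\pm(\pi j+\pi-y)^{-s}\big].$$

The set defining $U$ is the union of the intervals $(2\pi j+2y,\,2\pi j+2\pi-2y)$. Hence $U$ is a constant multiple of $P^-_p$. We have $(P_s^\pm)'=-sP_{s+1}^\mp$. Also $0<P^-_s\le y^{-s}\le P^+_s$, because $P_s^-$ is an alternating series with decreasing terms. Thus

$$-\frac{d\log U}{d\log v}=\frac p2\,\tan y\,\frac{P^+_{p+1}}{P^-_p}.$$

The logarithmic derivative of the right side with respect to $y$ is

$$\frac2{\sin2y}-(p+1)\frac{P^-_{p+2}}{P^+_{p+1}}+p\,\frac{P^+_{p+1}}{P^-_p}\ \ge\ \frac2{\sin2y}-\frac{p+1}y+\frac py>0.$$

This proves the concavity.

The derivative of $x\omega'(x)-\omega(x)$ is $xe^{-x}$. Therefore (9) and Fubini's theorem give

$$Q(\ell)=\int_0^2(\ell v)^2e^{-\ell v}\,U(v)\,\frac{dv}v.$$

The function $(\ell v)^2e^{-\ell v}U(v)$ is jointly log-concave in $(\log\ell,\log v)$. Marginals of log-concave functions are log-concave [9], so $\ell Q'/Q$ is nonincreasing.

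The function $v^{p/2}U(v)$ is bounded and has a positive limit at $0$. By dominated convergence, $Q/\ell^2$ has a finite positive limit at $0$, and $Q/\ell^{p/2}$ has one at $\infty$. The limits of the monotone function $\ell Q'/Q$ must therefore be $2$ and $p/2$. Being analytic and nonconstant, it is strictly decreasing. □

Define $H$ on $[0,\infty)$ by $H(0)=0$ and

$$H(\ell^{1-\gamma})\triangleq\sup_{s\ge\ell}s^{-\gamma}D(s).$$

**Lemma 4.2** *If $p<2r$, then $\ell^{-\gamma}D(\ell)$ increases up to a unique maximizer $\lambda_*>0$ and decreases afterwards. If $p\ge2r$, it is decreasing, and we put $\lambda_*=0$. In both cases $H$ is concave and nondecreasing. Moreover, if $\int|y|^rd\nu\le B$, then*

$$\int\omega(a_\nu)\,d\mu\le B^\gamma H\Big(B^{-\gamma}\int|y|^pd\nu\Big).\tag{12}$$

**Proof.** Regard $G=\ell^{-\gamma}D(\ell)$ as a function of $u=\ell^{1-\gamma}$, which decreases in $\ell$. Since $\gamma>p/2$, (11) shows that $G\to0$ as $u\to0$. Differentiation gives

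$$\frac{dG}{du}=J(\ell)\triangleq\frac{\gamma D/\ell-D'}{\gamma-1},\qquad J'(\ell)=\frac{Q}{(\gamma-1)\ell^2}\Big(\gamma-\frac{\ell Q'}Q\Big),\qquad J(0+)=0.$$

If $\gamma\ge2$, Lemma 4.1 shows that $J$ is positive and increasing. Then $G$ is increasing and concave in $u$, and $H=G$.

If $\gamma<2$, then $J$ first decreases and then increases. It tends to infinity, since $J'$ has order $\ell^{p/2-2}$ at infinity. So $J$ has a unique zero $\lambda_*$, is negative before it, and is positive and increasing after it. Hence $G$ is increasing and concave for $u\le u_*=\lambda_*^{1-\gamma}$, and decreasing for $u\ge u_*$. It follows that $H(u)=G(\min\{u,u_*\})$ is concave and nondecreasing.

To prove (12), let $\tau(dy)=|y|^r\nu(dy)/B$, a measure of mass at most one. Then

$$a_\nu(t)=\int B|y|^{-r}(1-\cos ty)\,\tau(dy).$$

Since $\omega$ is convex and $\omega(0)=0$, Jensen's inequality and (9) give

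$$\int\omega(a_\nu)\,d\mu\le\int|y|^pD(B|y|^{-r})\,d\tau\le B^\gamma\int H\big(B^{1-\gamma}|y|^{p-r}\big)\,d\tau.$$

Place the missing mass of $\tau$ at $0$ and apply Jensen's inequality to $H$. □

Inequality (6) is not available below $p=3$. For symmetric summands the next lemma takes its place.

**Lemma 4.3** *Let $f$ be the characteristic function of a symmetric variable with finite variance. For every real $k\ge1$,*

$$\int\big(e^{-k(1-f)}-|f|^k\big)\,d\mu\ge0.$$

**Proof.** The integrand can be negative where $f<0$. We offset this by its values at lower frequencies.

**1: Reduction to a pointwise inequality**

Write $f(t)=\cos\theta(t)$ with $0\le\theta(t)\le\pi$. Then $\theta(t)=O(t)$. Jensen's inequality gives $f(2t)\ge2f(t)^2-1$, that is,

$$\theta(2t)\le2\min\{\theta(t),\pi-\theta(t)\}.$$

Put $v=1-\cos\theta$, $m=\max\{k,3/2\}$ and $\kappa=e^{-3/4}/4=0.1180\ldots$, and define

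$$g_k(\theta)=e^{-kv}-|\cos\theta|^k,\qquad L(\theta)=\kappa\theta^2\min\{1,m\theta^2/6\}.$$

Both functions are $O(\theta^4)$, so their compositions with $\theta(t)$ are $\mu$-integrable. We shall prove that

$$g_k(\theta)\ge\tfrac14L\big(2\min\{\theta,\pi-\theta\}\big)-L(\theta),\qquad0\le\theta\le\pi.\tag{13}$$

Since $L$ is nondecreasing, the lemma then follows from

$$\int g_k(\theta(t))\,d\mu\ge\int\big[\tfrac14L(\theta(2t))-L(\theta(t))\big]d\mu=(2^{p-2}-1)\int L(\theta(t))\,d\mu\ge0.$$

Throughout the remaining steps, $w=m\theta^2/2$.

**2: The range $\theta\le\pi/2$**

Put $y=\theta^2\le\pi^2/4$. The right side of (13) equals $\kappa yw$ for $w\le3/4$, and $\kappa y(1-w/3)_+$ for $w\ge3/4$.

First let $k\ge3/2$, so that $m=k$. Taylor expansions give

$$v\le v_0\triangleq\frac y2-\frac{y^2}{24}+\frac{y^3}{720},\qquad-\log\cos\theta\ge v_1\triangleq\frac y2+\frac{y^2}{12}+\frac{y^3}{45}.$$

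We have $v_1-v_0=\frac{y^2}8(1+\frac y6)$. On our range, also $\frac12(v_0+v_1)\le\frac y2(1+\frac y{10})$ and $1+\frac y6\ge e^{y/10}$. By convexity of the exponential,

$$g_k\ge e^{-kv_0}-e^{-kv_1}\ge k(v_1-v_0)e^{-k(v_0+v_1)/2}\ge\frac{yw}4\,e^{-w-(w-1)y/10}.$$

This proves (13) for $w\le3/4$ and for $w\ge3$. For $3/4\le w<3$ it gives $g_k\ge\kappa yw\,e^{-\frac54(w-3/4)}$. The ratio $we^{-\frac54(w-3/4)}/(1-w/3)$ equals $1$ at $w=3/4$, and its logarithmic derivative is $\frac1w+\frac1{3-w}-\frac54\ge\frac43-\frac54>0$. So (13) holds here as well.

For $1\le k\le3/2$, the function $L$ does not depend on $k$, and $g_k(\theta)$ is log-concave in $k$. It therefore suffices to check $k=1$, where $g_1=\omega(v)$.

Both $\omega(v)/v^2$ and $v/\theta^2$ decrease in $\theta$, and hence so does $g_1/\theta^4$. Since $g_1(1)>0.09>3\kappa/4$, (13) holds for $\theta\le1$. On $[1,\pi/2]$ we have $g_1'=(1-e^{-v})\sin\theta>0.3$, while the right side of (13) has derivative $\kappa(2\theta-\theta^3)\le\kappa$. This completes the step.

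**3: The range $\theta\ge2$**

For any $\theta\ge\pi/2$, put $\zeta=\theta-\pi/2$ and $d=\sin\zeta$, so that $v=1+d$. We have $\frac14L(2\pi-2\theta)\le\kappa(\pi-\theta)^2$ and $2\pi\kappa>0.74$. Thus (13) follows from

$$d^k-e^{-kv}+\Delta\le0.74\,\zeta,\qquad\Delta\triangleq\kappa\theta^2(1-w/3)_+.\tag{14}$$

If $\theta\ge2$, then $\Delta=0$. The maximum of $\sin^2\zeta/\zeta$ is $0.724\ldots$, which settles $k\ge2$.

For $1\le k\le2$, use $e^x\ge ex$, and then the tangent at $v=2$ to $ve^{1-2v}$, which is convex on $[1,2]$. This gives

$$e^{-kv}\ge(2-k)\,ve^{1-2v}\ge(2-k)\,e^{-3}(5-3d).$$

The function $d^k-(2-k)e^{-3}(5-3d)$ is convex in $k$ and is at most $0.74\zeta$ at $k=2$. The same bound holds at $k=1$, because $1+3e^{-3}<1.15$ and

$$\max_{0\le\zeta\le\pi/2}(1.15\sin\zeta-0.74\zeta)=0.235\ldots<5e^{-3}.$$

**4: The range $\pi/2\le\theta\le2$**

Here $\zeta<0.43$. If $k\ge3/2$, then $d^k\le\zeta^{3/2}\le0.74\zeta$. Also $w-kv\ge\frac32(\pi^2/8-1)>0.35$ and $3-w\le e^{2-w}$. Hence

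$$\Delta\le\tfrac43\kappa e^{2-w}<1.2\,e^{-w}<e^{-kv},$$

which proves (14).

If $1\le k\le3/2$, then $\Delta$ does not depend on $k$, and $e^{-kv}\ge e^{-3v/2}(1+(\frac32-k)v)$. By convexity in $k$, it remains to check the resulting inequality at $k=1$. Since $d\le\zeta$, it is enough that

$$0.26\,\zeta+\Delta\le e^{-3v/2}(1+v/2).$$

The right side exceeds $0.2$, as $v<1.43$. On the left,

$$\Delta=\kappa\theta^2(1-\theta^2/4)\le\min\{\kappa,\,4\kappa(2-\theta)\}.$$

So the left side is below $0.078+0.119$ for $\zeta\le0.3$, and below $0.112+0.062$ for $\zeta\ge0.3$. Both numbers are less than $0.2$. □

Finally, we borrow a device from Haagerup's work on the Khintchine inequality [4]. Put $k_i=M_r/E|\xi_i|^r$, so that $\sum_i1/k_i=1$. The weighted arithmetic–geometric mean inequality gives $\prod_i|f_i|\le\sum_i|f_i|^{k_i}/k_i$. By (7),

$$\Phi\le\sum_i\frac1{k_i}\int\big[|f_i|^{k_i}-1+k_i\operatorname{Re}(1-f_i)\big]d\mu.\tag{15}$$

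### 4.2 Bounds for Exponents Below Four

**Theorem 4.1** *Let $2<p<4$ and $1\le r<2$. With $\lambda$ from (2) and $\lambda_*$ from Lemma 4.2, put $\Lambda=\max\{\lambda,\lambda_*\}$. Then*

$$\mathcal E^{\rm s}_{p,r}(A,B)=A+B^{p/r}\,\frac{E|\Sigma_\Lambda|^p-\Lambda}{\Lambda^{p/r}}.\tag{16}$$

*If $p\ge3$, then $\mathcal E_{p,r}(A,B)$ has the same value. This value equals $c^pE|\Sigma_\lambda|^p$ for all $A,B$ if and only if $p\ge2r$.*

**Proof.** Proposition 3.1 with $\ell=\Lambda$ gives the lower bounds. The right side of (16) is $A+B^\gamma H(AB^{-\gamma})$. Since $H$ is nondecreasing, it suffices to prove

$$\Phi\le B^\gamma H(M_pB^{-\gamma}).\tag{17}$$

**1: Mean-zero summands, $p\ge3$**

Apply (6), (8) and (12) in turn.

**2: Symmetric summands**

The measure $\nu_i=k_iP(\xi_i\in\cdot\,,\ \xi_i\ne0)$ satisfies $a_{\nu_i}=k_i(1-f_i)$ and $\int|y|^rd\nu_i=M_r\le B$. By (15), Lemma 4.3 and (12),

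$$\Phi\le\sum_i\frac1{k_i}\int\omega(a_{\nu_i})\,d\mu\le B^\gamma\sum_i\frac1{k_i}H\big(B^{-\gamma}k_iE|\xi_i|^p\big).$$

The concavity of $H$ yields (17). The last assertion of the theorem follows from Lemma 4.2. □

**Remark 4.1** *The exact bound (4c) for $r=2$, combined with (3), gives $A+c^p\lambda^{p/2}E|Z|^p$. By (11), the bound (16) is strictly smaller for all $A,B$. As $\lambda\to0$, its second term has order $c^p\lambda^{\min\{2,\,p/r\}}$, so that term is improved by an unbounded factor.*

**Remark 4.2** *If $p<2r$ and $\lambda<\lambda_*$, the extremal sums spend essentially all of $B$ on a symmetric Poisson variable of intensity $\lambda_*$. The rest of $A$ goes to one rare, large summand. For $p\ge2r$ this never pays.*

### 4.3 Bounds for Larger Exponents

When $r>1$, a rare jump can be centered at negligible cost in $M_r$. When $r=1$, the positive and negative parts of a mean-zero variable cost the same. This forces a symmetric answer.

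**Theorem 4.2** *For $r=1$ and every $p\ge3$,*

$$\mathcal E_{p,1}(A,B)=c^pE|\Sigma_\lambda|^p.$$

**Proof.** The lower bound is in Proposition 3.1. By (6), it remains to bound $E|T_\nu|^p$ when $\int y\,d\nu=0$, $\int|y|\,d\nu\le B$ and $\int|y|^pd\nu\le A$.

The claimed bound is continuous in $(A,B)$, so we may suppose both inequalities strict. Adding a symmetric two-point measure to $\nu$ then turns both into equalities. By Jensen's inequality this does not decrease $E|T_\nu|^p$. We now vary the measure $\nu$, in the spirit of [8].

**1: The first variation**

For a mean-zero $T$ with finite $p$th moment, let $h(y)=E|T+y|^p-E|T|^p$. From $yh'(y)-h(y)=\int_0^yzh''(z)\,dz$ we get, for $y>0$,

$$\frac{d\,(h(y)/y)}{d\,(y^{p-1})}=E\chi(T/y),\qquad\chi(z)\triangleq p\int_0^1s\,|z+s|^{p-2}ds.\tag{18}$$

The function $\chi$ is convex, since $p\ge3$. As $ET=0$, the right side of (18) is nonincreasing in $y$. Hence $h(y)/y$ is concave in $y^{p-1}$. Replacing $T$ by $-T$ shows the same for $h(-y)/y$.

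**2: One jump size on each side**

Put $b=B/2$. On each half-line, $|y|\nu(dy)/b$ is a probability measure. Define $c_\pm$, $\lambda_\pm$ and $\nu_1$ by

$$bc_\pm^{p-1}=\int_{\pm y>0}|y|^pd\nu,\qquad\lambda_\pm=b/c_\pm,\qquad\nu_1=\lambda_+\delta_{c_+}+\lambda_-\delta_{-c_-}.$$

Let $\nu_s=(1-s)\nu+s\nu_1$. Since $\int y\,d\nu_s=0$, the law of $T_{\nu_s}$ is the convolution exponential of $\nu_s-\nu_s(\mathbb R)\delta_0$. Differentiate it in the Banach algebra of signed measures with weight $(1+|y|)^p$. This gives

$$\frac d{ds}E|T_{\nu_s}|^p=\int h\,d(\nu_1-\nu),$$

where $h$ is formed with $T=T_{\nu_s}$. By Step 1 and Jensen's inequality on each half-line, this derivative is nonnegative. Hence $E|T_\nu|^p\le E|T_{\nu_1}|^p$.

**3: Equalizing the two sizes**

Let $T=T_{\nu_1}=c_+\Pi_{\lambda_+}-c_-\Pi'_{\lambda_-}$. Regard $F=E|T|^p$ as a function of $u_\pm=c_\pm^{p-1}$, with $b$ fixed. Differentiating in both the intensity and the jump size gives

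$$\frac{\partial F}{\partial c_+}=-\frac b{c_+^2}h(c_+)+\frac b{c_+}h'(c_+).$$

By (18) and its counterpart for $-T$,

$$\frac{\partial F}{\partial u_+}=bE\chi(T/c_+),\qquad\frac{\partial F}{\partial u_-}=bE\chi(-T/c_-).$$

By symmetry suppose $c_+>c_-$, and put $\rho=c_-/c_+=\lambda_+/\lambda_-<1$. Then

$$T/c_+=\tilde\Pi_{\lambda_+}-\rho\,\tilde\Pi'_{\lambda_-},\qquad-T/c_-=\tilde\Pi'_{\lambda_-}-\rho^{-1}\tilde\Pi_{\lambda_+}.$$

Write $X\preceq Y$ if $Eg(X)\le Eg(Y)$ for all convex $g$. Along a single Poisson process,

$$E[\tilde\Pi_{\lambda_-}\mid\Pi_{\lambda_+}]=\tilde\Pi_{\lambda_+},\qquad E[\tilde\Pi_{\lambda_+}\mid\Pi_{\lambda_-}]=\rho\,\tilde\Pi_{\lambda_-}.$$

Therefore

$$\tilde\Pi_{\lambda_+}\preceq\tilde\Pi_{\lambda_-},\qquad\rho\,\tilde\Pi_{\lambda_-}\preceq\tilde\Pi_{\lambda_+}\preceq\rho^{-1}\tilde\Pi_{\lambda_+}.$$

This order is preserved by changes of sign and by independent sums. Thus $T/c_+\preceq-T/c_-$, and so $\partial F/\partial u_+\le\partial F/\partial u_-$.

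Consequently, $F$ does not decrease when $u_+$ and $u_-$ move towards each other with their sum $2A/B$ fixed. When they meet, $c_\pm=c$ and $T$ has the law of $c\Sigma_\lambda$. □

The remaining cases with $p\ge4$ follow from the classical bounds.

**Proposition 4.1** *Let $p\ge4$ and $1\le r<2$. Then $\mathcal E^{\rm s}_{p,r}(A,B)=c^pE|\Sigma_\lambda|^p$. If $r>1$ and the identity (4b) holds for the exponent $p$, in particular if $p=4$ or $p\ge5$, then $\mathcal E_{p,r}(A,B)=c^pE|\tilde\Pi_\lambda|^p$.*

**Proof.** By (3), $M_2\le\lambda c^2$. Apply (4a) and (4b) for the upper bounds, and Proposition 3.1 for the lower bounds. □

**Remark 4.3** *The exact bound can be discontinuous at $r=1$. For $p=6$ it is $c^6(\lambda+25\lambda^2+15\lambda^3)$ when $r>1$, and $c^6(\lambda+15\lambda^2+15\lambda^3)$ when $r=1$.*

**Corollary 4.1** *Let $1\le r<2$. The best constant in (1) is*

$$C=\sup_{\ell>0}\frac{E|\Sigma_\ell|^p}{\ell+\ell^{p/r}}\tag{19}$$

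*for symmetric summands and every $p>2$. The same holds for mean-zero summands if $3\le p\le4$, or if $r=1$ and $p\ge3$. In the mean-zero case of Proposition 4.1, replace $\Sigma_\ell$ by $\tilde\Pi_\ell$.*

**Proof.** Divide the exact bounds by $A+B^\gamma=c^p(\lambda+\lambda^\gamma)$. Only the case $\lambda<\lambda_*$ of Theorem 4.1 needs comment. There the ratio is $(u+H(u_*))/(u+1)$, with $u=\lambda^{1-\gamma}>u_*$. It lies between its value at $\lambda_*$ and $1$, and $1$ is the limit of the ratio in (19) as $\ell\to0$. □

**Remark 4.4** *For $p=4$ and $r=1$, (19) gives $C=\max_\ell(1+3\ell)/(1+\ell^3)=2.31\ldots$. Thus the value $C=1$ indicated for $r=1$ in the proof of [5, Lemma 4.1] is too small, although (1) does hold with a finite constant.*

### 4.4 A Sharp Inequality on the Critical Line

We now turn to $r=p/2$, where non-symmetric summands can be treated below $p=3$ as well. Denote

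$$K_p\triangleq\max\Big\{\frac{p-1}2,\ 2^{p-2}-1\Big\}=\begin{cases}(p-1)/2,&2<p\le3,\\2^{p-2}-1,&3\le p\le4.\end{cases}$$

**Theorem 4.3** *Let $2<p\le4$. For independent mean-zero variables with finite $p$th moments,*

$$E\Big|\sum_i\xi_i\Big|^p\le\sum_iE|\xi_i|^p+K_p\Big(\sum_iE|\xi_i|^{p/2}\Big)^2,\tag{20}$$

*and $K_p$ cannot be decreased. In particular, for $2<p\le3$ and $r=p/2$, the best constant in (1) is $C=1$.*

**Proof.** For $p=4$, both (20) and its sharpness follow by expanding $ES^4$. Let $p<4$. Write

$$K=K_p,\quad B_i=E|\xi_i|^{p/2},\quad B=\sum_iB_i,\quad z_i=1-f_i,\quad a_i=\operatorname{Re}z_i,$$

and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Since $z_i(t)=E[1-e^{it\xi_i}+it\xi_i]$, Minkowski's inequality, scaling and (10) give

$$\|a_i\|^2\le(2^{p-1}-2)B_i^2\le2KB_i^2,\qquad\|z_i\|^2\le(2p-2)B_i^2\le4KB_i^2.\tag{21}$$

We must show that $\Phi\le KB^2$.

**1: No dominant summand**

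Suppose that $k_i=B/B_i\ge2$ for all $i$. Fix $i$, drop the index, and put $s=|f|$. Taylor's formula and the identity $s^2=1-2a+|z|^2$ give

$$s^k\le1-k(1-s)+\frac{k(k-1)}2(1-s)^2,\qquad a=(1-s)-\frac{(1-s)^2}2+\frac{|z|^2}2.$$

Since $0\le1-s\le a$, it follows that

$$s^k-1+ka\le\frac{k(k-2)}2\,a^2+\frac k2\,|z|^2.$$

By (21), the $i$th integral in (15) is at most $[k_i(k_i-2)+2k_i]KB_i^2=KB^2$. Hence $\Phi\le KB^2$.

**2: One dominant summand**

Otherwise we may suppose that $B_1>B'\triangleq B-B_1$. Let $\Phi'$ be the quantity (7) for $\xi_2,\dots,\xi_N$. Put $W=1-\prod_{i\ge2}f_i$ and $x=\|W\|$. Since $|W|\le\sum_{i\ge2}|z_i|$, (21) gives $x\le2\sqrt K\,B'$. By (7),

$$\Phi=\Phi'+\int\operatorname{Re}(z_1W)\,d\mu\le\Phi'+2\sqrt K\,B_1x.$$

Consider $\xi_2,\dots,\xi_N$ together with independent copies of $-\xi_2,\dots,-\xi_N$. For this family the quantity (7) equals $2\Phi'+x^2$. The family has no dominant summand, so Step 1 gives $2\Phi'+x^2\le4KB'^2$. Therefore

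$$\Phi\le2KB'^2-\frac{x^2}2+2\sqrt K\,B_1x.$$

The right side increases in $x$ on $[0,2\sqrt K\,B_1]$. Evaluating it at $x=2\sqrt K\,B'$ yields $\Phi\le4KB_1B'\le KB^2$.

**3: Sharpness**

Proposition 3.1 and (11), with $\lambda\to0$, show that the constant is at least $2^{p-2}-1$.

Next let $I_1,I_2$ be independent Bernoulli variables with parameter $\varepsilon$, and take

$$\xi_1=I_1-\varepsilon,\qquad\xi_2=\varepsilon-I_2.\tag{22}$$

As $\varepsilon\to0$,

$$E|S|^p=2\varepsilon-2\varepsilon^2,\qquad M_p=2\varepsilon-2p\varepsilon^2+o(\varepsilon^2),\qquad M_s\sim2\varepsilon\quad(s>1).$$

Hence $\Phi/M_{p/2}^2\to(p-1)/2$. The same example has $E|S|^p/(M_p+M_{p/2}^2)\to1$. Since $K_p\le1$ for $p\le3$, the last assertion follows. □

**Corollary 4.2** *Let $2<p<3$ and $1<r\le p/2$. As $\lambda\to0$,*

$$\frac{\mathcal E_{p,r}(A,B)-A}{c^p\lambda^2}\to\frac{p-1}2,\qquad\frac{\mathcal E^{\rm s}_{p,r}(A,B)-A}{c^p\lambda^2}\to2^{p-2}-1<\frac{p-1}2.$$

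**Proof.** By scaling, both ratios depend on $(A,B)$ only through $\lambda$. The second limit follows from Theorem 4.1 and (11). The first ratio is at most $(p-1)/2$ by (20) and (3).

For the lower bound use (22), with $A=M_p$ and $B=M_r$. Then $c\to1$ and $\lambda\sim2\varepsilon$. By continuity in $\varepsilon$, every sufficiently small $\lambda$ arises in this way. □

**Remark 4.5** *Corollary 4.2 shows that the threshold $p=3$ in Theorem 4.1 cannot be lowered. By (8) and (12), every $T_\nu$ with $\int|y|^pd\nu\le A$ and $\int|y|^rd\nu\le B$ obeys the bound (16) throughout $2<p<4$. So in the setting of the corollary, for small $\lambda$, the two variables (22) have a larger $p$th moment than every such compound Poisson law. This differs from (4a)–(4c), all of which are approached by compound Poisson laws.*

**Remark 4.6** *In Example 2.1, put $m_s=\int|\phi-\int\phi\,d\tilde\pi|^s\,d\tilde\pi$. Theorem 4.3 bounds the conditional $p$th moment of the resampling error by $N^{1-p}m_p+K_pN^{2-p}m_{p/2}^2$. This improves on the bound through the variance when few particles contribute. It does not improve the rate $N^{-p/2}$ for fixed $\phi$ and large $N$.*

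## 5 Conclusions

Replacing the variance in Rosenthal's inequality by a moment of order $r<2$ changes its extremal sums. We found the exact bound for symmetric summands at every $p>2$, with a transition at $p=2r$. For mean-zero summands we found it at every $p\ge3$, where the range $4<p<5$ with $r>1$ rests on the classical case $r=2$. Below $p=3$ we proved the sharp inequality on the critical line, and showed that two Bernoulli variables can outperform all compound Poisson laws. The full function $\mathcal E_{p,r}(A,B)$ for $2<p<3$ and $r<2$ remains open.

## References

[1] B. von Bahr, On the convergence of moments in the central limit theorem, Ann. Math. Statist., 36, 808–818, 1965.

[2] V. H. de la Peña, R. Ibragimov and Sh. Sharakhmetov, On extremal distributions and sharp $L_p$-bounds for sums of multilinear forms, Ann. Probab., 31, 630–675, 2003.

[3] T. Figiel, P. Hitczenko, W. B. Johnson, G. Schechtman and J. Zinn, Extremal properties of Rademacher functions with applications to the Khintchine and Rosenthal inequalities, Trans. Amer. Math. Soc., 349, 997–1027, 1997.

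[4] U. Haagerup, The best constants in the Khintchine inequality, Studia Math., 70, 231–283, 1981.

[5] X.-L. Hu, T. B. Schön and L. Ljung, Basic Convergence Results for Particle Filtering Methods: Theory for the Users, Report LiTH-ISY-R-2914, Linköping University, 2009.

[6] R. Ibragimov and Sh. Sharakhmetov, On an exact constant for the Rosenthal inequality, Teor. Veroyatnost. i Primenen., 42, 341–350, 1997.

[7] P. Ivanisvili, online manuscript on the exact Rosenthal bound for independent zero-mean summands when $3\le p\le4$, October 2026, as cited in [12].

[8] I. Pinelis, Exact Rosenthal-type bounds, Ann. Probab., 43, 2511–2544, 2015. Equation numbers refer to arXiv:1304.4609.

[9] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged), 34, 335–343, 1973.

[10] H. P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables, Israel J. Math., 8, 273–303, 1970.

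[11] S. A. Utev, Extremal problems in moment inequalities, in Limit Theorems of Probability Theory, Trudy Inst. Mat., 5, Nauka, Novosibirsk, 56–75, 1985.

[12] The completion of the exact Rosenthal bound and the transition at the fourth moment, preprint, arXiv:2612.42521.
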